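\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,palatino,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\kl}{\operatorname{kl}}

\title{Majorization orders the tails of the sum in sampling without replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_P$ be the sum of $k\le n/2$ elements drawn without replacement from a zero-sum population $P$ of size $n$. By a theorem of Karlin, majorization of populations orders the expectations of convex functions of $X_P$. We show that, up to a shift, it also orders the tails. If $Q\prec P$, then for every $t$,
\[
\Prb(X_P\ge t)\ \ge\ \min\big\{\gamma(k/n),\ \Prb\big(X_Q\ge t+C\,d(Q)\big)\big\}.
\]
Here $C$ is absolute, $d(Q)$ is the range of the \emph{smaller} population, and $\gamma(p)\sim p$ as $p\to0$. The order of the shift and the asymptotics of $\gamma$ are best possible. We also determine every quantile of $X_P$, for every population, to within a constant multiple of its range. As an application, we show that among populations with a given absolute deviation the two-valued ones essentially minimize the tail, in almost the whole range where the minimum is positive.
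\end{abstract}

\noindent\emph{Keywords}: sampling without replacement; majorization; lower bounds on tails; exponential tilting; non-negative $k$-sums

\noindent\emph{MSC (2020)}: 60E15; 62D05; 60F10; 26B25

\section{Introduction}
\subsection{Notation}

A \emph{population} is a vector $P=(x_1,\ldots,x_n)\in\mathbb R^n$ with $\sum_i x_i=0$. Its \emph{range} is $d(P)=\max_i x_i-\min_i x_i$. We write $X_P=\sum_{i\in\mathbb I}x_i$, where the \emph{sample} $\mathbb I$ is a uniformly random $k$-subset of $[n]=\{1,\ldots,n\}$. The elements outside the sample add up to $-X_P$, so nothing is lost by assuming throughout that
\[
1\le k\le n/2,\qquad p=k/n .
\]
A population $Q=(y_1,\ldots,y_n)$ is \emph{majorized} by $P$, written $Q\prec P$, if $\sum_i f(y_i)\le\sum_i f(x_i)$ for all convex $f:\mathbb R\to\mathbb R$. This agrees with the usual definition by partial sums~\cite{MOA}. For example, $Q\prec P$ if $Q$ results from replacing some coordinates of $P$ by their average.

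For $\alpha>0$, let $B_\alpha^{(n)}$ be the set of populations with $\sum_i|x_i|=2\alpha$. For $i\in[n-1]$, let $P_{i,\alpha}\in B_\alpha^{(n)}$ consist of $i$ copies of $\alpha/i$ followed by $n-i$ copies of $-\alpha/(n-i)$. Its sample sum is an affine function of a hypergeometric variable.

We write $a^+=\max\{a,0\}$ and $\Pb(r)=\Prb(Z\ge r)$, where $Z$ is standard normal. The letters $c,C,C',\ldots$ denote positive absolute constants, which may change from line to line.

\subsection{Related work and main results}

Two classical results are the starting point for bounds on $\Prb(X_P\ge t)$.

\begin{theorem}[Hoeffding~\cite{Hoeffding}]\label{hoeffding}
If $P\ne0$ and $t\ge0$, then $\Prb(X_P\ge t)\le\exp\big(-2t^2/(k\,d(P)^2)\big)$.
\end{theorem}

\begin{theorem}[Karlin, see~\cite{MOA}]\label{karlin}
If $Q\prec P$, then $\Exp f(X_Q)\le\Exp f(X_P)$ for every convex $f$.
\end{theorem}

Refinements of Theorem~\ref{hoeffding} appear in~\cite{Serfling,BM,GW}. Work on lower bounds has concentrated on $t=0$. The Manickam--Mikl\'os--Singhi (MMS) conjecture states that $\Prb(X_P\ge0)\ge k/n$ when $n\ge4k$. Pokrovskiy~\cite{Pokrovskiy} proved it for $n\ge10^{46}k$, and it was recently settled by Fan and Chen~\cite{FC}, by Iarovikova, Kupavskii and Tian~\cite{IKT}, and by Wen and Lv~\cite{WL}.

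Ai, Ku\v{z}elka and Pelekis~\cite{AKP} pointed out the absence of lower bounds for $t>0$ and proposed to approach the problem through majorization. They observed that every $P\in B_\alpha^{(n)}$ majorizes some $P_{i,\alpha}$: one averages the non-negative and the negative coordinates separately. From Theorem~\ref{karlin} they then obtained the following.

\begin{theorem}[Ai, Ku\v{z}elka and Pelekis~\cite{AKP}]\label{akp}
If $P\in B_\alpha^{(n)}$ and $0<t<\frac{4k(n-k)}{n^2(n-1)}\alpha$, then
\[
\Prb(X_P\ge t)\ge\frac{2\alpha}{\alpha-t}\cdot\frac{k(n-k)}{n^2(n-1)}-\frac{t}{2(\alpha-t)} .
\]
\end{theorem}

The method is limited by the need to replace the indicator of $[t,\infty)$ with a convex function. Our main result compares the tails directly.

\begin{theorem}\label{main}
There are an absolute constant $C$ and a function $\gamma$ on $(0,1/2]$, with $\gamma(p)\ge cp$ and $\gamma(p)/p\to1$ as $p\to0$, such that the following holds. If $Q\prec P$, then for every real $t$,
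\[
\Prb(X_P\ge t)\ \ge\ \min\big\{\gamma(p),\ \Prb\big(X_Q\ge t+C\,d(Q)\big)\big\}.
\]
\end{theorem}

No factor is lost in front of the tail of $X_Q$, however small that tail is, and the shift does not depend on $P$. Taking $Q=0$, $t=0$ and $P=P_{1,\alpha}$ shows that $\gamma(p)$ cannot exceed $p$. The case $Q=0$ is an asymptotic form of the MMS bound, which is thus the first instance of a monotonicity property of all the upper quantiles. We do not give a new proof of that case; it enters through an inequality from~\cite{IKT}.

The closest precedents known to us concern independent summands. Proschan~\cite{Proschan} proved that the tails of weighted sums of i.i.d.\ symmetric log-concave variables are Schur convex in the weights. Bentkus~\cite{Bentkus} passes from convex comparisons to tail comparisons at the price of a constant factor and of replacing the larger tail by its log-concave hull.

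Our second result locates the quantiles. Let $\kl(\zeta)=\zeta\log\frac\zeta p+(1-\zeta)\log\frac{1-\zeta}{1-p}$. For $r\ge0$ put
\begin{equation}\label{mdef}
m_P(r)=\max\Big\{\sum_i x_i\zeta_i\ :\ \zeta\in[0,1]^n,\ \sum_i\zeta_i=k,\ \sum_i\kl(\zeta_i)\le\frac{r^2}2\Big\},
\end{equation}
and put $m_P(-r)=-m_{-P}(r)$.

\begin{theorem}\label{quantile}
There is an absolute constant $C$ such that, for every population $P$ and every real $r$,
\[
\Prb\big(X_P>m_P(r)+C\,d(P)\big)\ \le\ \Pb(r)\ \le\ \Prb\big(X_P\ge m_P(r)-C\,d(P)\big).
\]
\end{theorem}

Thus $|X_P-m_P(Z)|\le C\,d(P)$ almost surely under the quantile coupling. For the binomial distribution, inequalities of this form were proved by Zubkov and Serov~\cite{ZS}. Harremo\"es~\cite{Harremoes} studied them for other classical laws, including the hypergeometric. For general populations there are the Berry--Esseen bound of H\"oglund~\cite{Hoglund}, the saddlepoint approximation of Robinson~\cite{Robinson}, and the Cram\'er-type estimates of Hu, Robinson and Wang~\cite{HRW}. Theorem~\ref{quantile} has no restriction on the population or on the size of the deviation.

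Finally, we return to the problem of~\cite{AKP}.

\begin{theorem}\label{deviation}
For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Let $k\ge C_\varepsilon$, $P\in B_\alpha^{(n)}$ and $0\le t\le(1-\varepsilon)k\alpha/n$, and put $t'=t+C_\varepsilon\alpha/n$. Then
\begin{align}
\Prb(X_P\ge t)&\ge\min\Big\{\gamma(p),\ \min_{i\in[n-1]}\Prb(X_{P_{i,\alpha}}\ge t')\Big\},\label{dev1}\\
\Prb(X_P\ge t)&\ge\min\Big\{\gamma(p),\ \Pb\Big(\frac{nt'}{\alpha\sqrt k}\Big)\Big\}.\label{dev2}
\end{align}
\end{theorem}

For $t\ge0$, no lower bound valid on $B_\alpha^{(n)}$ can exceed $\min_i\Prb(X_{P_{i,\alpha}}\ge t)$. This minimum is at most $p$ (take $i=1$), and it vanishes for $t>k\alpha/(n-1)$ (take $i=n-1$). So~\eqref{dev1} is optimal apart from the shift by $O(\alpha/n)$ and the replacement of $p$ by $\gamma(p)$, and the range of $t$ is almost the largest possible. That range is longer than the one in Theorem~\ref{akp} by a factor of order $n$. For $t$ below a small multiple of $\alpha\sqrt k/n$, a bound of order $p$ can also be obtained by combining~\eqref{ikt} below with the estimate of $\Exp|X_P|$ in~\cite{AKP}.

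\subsection{Organization}

Section~\ref{sec:main} contains the proof of Theorem~\ref{main}. It uses the classical combination of exponential tilting and normal approximation; see~\cite{Robinson,Talagrand}. The new step is to show that the error caused by the large coordinates of $P$ is paid for by the slack which those same coordinates create in the relation $Q\prec P$. Theorems~\ref{quantile} and~\ref{deviation} are proved in Sections~\ref{sec:quantile} and~\ref{sec:deviation}, and Section~\ref{sec:remarks} discusses sharpness. The normal approximation is proved in Appendix~\ref{app}.

\section{Proof of Theorem~\ref{main}}\label{sec:main}

We first set up the tilting. Define
\[
\psi(s)=\log(1-p+pe^s),\qquad z=\psi',\qquad v=\psi''=z(1-z),
\]
\[
\varphi(s)=\psi(s)-ps,\qquad \kappa(s)=\kl(z(s))=sz(s)-\psi(s)=\int_0^s yv(y)\,dy .
\]
Since $|v'|\le v$, we have $v(s')\le e^{|s-s'|}v(s)$. Let $v^*(s)$ be the maximum of $v$ between $0$ and $s$. Each of the five numbers
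\begin{equation}\label{five}
s^2v(0),\qquad s^2v(s),\qquad 2\kappa(s),\qquad 2\varphi(s),\qquad s(z(s)-p)
\end{equation}
equals $s^2v(s')$ for some $s'$ between $0$ and $s$. Hence \emph{each of them is at most $s^2v^*(s)$, and at most $e^{|s|}$ times any other}. We refer to these facts as~\eqref{five}. In particular,
\begin{equation}\label{chi}
(z(s)-p)^2/v(s)\le 2e^{2|s|}\kappa(s).
\end{equation}
The inequality $s\zeta\le\psi(s)+\kl(\zeta)$ shows that every population $Q=(y_1,\ldots,y_n)$ satisfies
\begin{equation}\label{fenchel}
\theta\,m_Q(r)\le\frac{r^2}2+\sum_i\varphi(\theta y_i+\lambda)\qquad(\theta,r\ge0,\ \lambda\in\mathbb R).
\end{equation}

Call $w\in\mathbb R^n$ a \emph{tilt} if $\sum_i z(w_i)=k$. A tilt has $\min_i w_i\le0\le\max_i w_i$. Given a tilt, write $z_i=z(w_i)$, $v_i=v(w_i)$, and
\[
V=\sum_i v_i,\qquad V_0=np(1-p),\qquad \bar w=\frac1V\sum_i v_iw_i,\qquad \rho^2=2\sum_i\kappa(w_i),
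\]
\[
u^2=\sum_i v_i(w_i-\bar w)^2,\qquad \ell=\frac1{u^2}\sum_i v_i|w_i-\bar w|^3\quad(\text{if }w\ne0).
\]
Let $\xi_i$ be independent Bernoulli variables with means $z_i$, and set
\[
N=\sum_i\xi_i,\qquad W=\sum_i(w_i-\bar w)(\xi_i-z_i),\qquad \nu_w=\Prb(N=k).
\]
Let $\Prb_w,\Exp_w$ refer to the law conditional on $N=k$. On this event we identify $\xi$ with a $k$-set $S$, and then $W=\sum_{i\in S}w_i-\sum_i w_iz_i$. The unconditional probability of $S$ is $p^k(1-p)^{n-k}e^{W+\rho^2/2}$. So every family $\mathcal A$ of $k$-sets satisfies
\begin{equation}\label{change}
\Prb(\mathbb I\in\mathcal A)=e^{-\rho^2/2}\,\frac{\nu_w}{\nu_0}\,\Exp_w\big(e^{-W};\mathcal A\big).
\end{equation}

The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{clt}
Let $w$ be a tilt.
\begin{enumerate}
\item[(i)] $c\le\nu_w\sqrt{1+V}\le C$, and $(1+CV^{-1/2})^{-1}\le\nu_w\sqrt{2\pi V}\le1+CV^{-1/2}$.
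\item[(ii)] $\Exp_wW^2\le Cu^2$, $\ \Prb_w(\xi_i=1)\le Cz_i$, and $\Prb_w(\xi_i=0)\le C(1-z_i)$.
\item[(iii)] If $w\ne0$, then $V^{-1/2}\le\ell/u$, and for every bounded interval $I$,
\[
|\Prb_w(W\in I)-\Prb(uZ\in I)|\le C\,\frac\ell u\Big(1+\frac{|I|}u\Big).
\]
\end{enumerate}
\end{lemma}

Let $R(u)=e^{u^2/2}\Pb(u)=\Exp(e^{-uZ};Z\ge0)$. This function decreases, while $uR(u)$ increases and is at most $1$. Integrating part (iii) for $I=[y,s]$ against $e^{-s}\,ds$ gives, for $y\ge0$,
\begin{equation}\label{mills}
\begin{aligned}
\Exp_w(e^{-W};W\ge y)&\le e^{-y}\Big(R(u)+C\frac\ell u\Big(1+\frac1u\Big)\Big),\\
\Exp_w(e^{-W};W\ge0)&\ge R(u)-C\frac\ell u\Big(1+\frac1u\Big).
\end{aligned}
\end{equation}

Theorem~\ref{main} rests on three lemmata. The first is an upper bound, which will be applied to $Q$.

\begin{lemma}\label{upper}
For every population $P$ and every $r\ge1$, we have $\Prb(X_P>m_P(r)+C\,d(P))\le\Pb(r)$.
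\end{lemma}

\begin{proof}
Assume $P\ne0$. For each $\theta\ge0$ there is a unique $\lambda$ for which $w_i=\theta x_i+\lambda$ is a tilt. The corresponding $\rho$ is continuous in $\theta$ and vanishes at $\theta=0$. Whenever $\rho\le r$, definition~\eqref{mdef} gives
\[
W=\theta\Big(X_P-\sum_i x_iz_i\Big)\ge\theta\,(X_P-m_P(r)).
\]
Also $p^k(1-p)^{n-k}e^W\le1$. So if $\rho<r$ for all $\theta$, then $X_P\le m_P(r)$ always, and we are done.

Otherwise choose $\theta$ with $\rho=r$, and put $h=\theta d(P)$. Then $|w_i|\le h$, $\ell\le h$ and $e^{-h}\le V/V_0\le e^h$. Using~\eqref{five}, the identity $\sum_i(z_i-p)=0$, Cauchy--Schwarz and~\eqref{chi}, we find
\[
e^{-h}r^2\le\sum_i w_i(z_i-p)=\sum_i(w_i-\bar w)(z_i-p)\le u\,e^hr .
\]
Thus $u\ge e^{-2h}r$. It follows that
\[
R(u)\le e^{2h}R(r),\qquad \frac\ell u\Big(1+\frac1u\Big)\le Che^{4h}R(r),\qquad \max\{V^{-1/2},V_0^{-1/2}\}\le he^{3h}.
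\]
Since $1+Che^{4h}\le e^{(C+4)h}$, Lemma~\ref{clt}(i), \eqref{change} and~\eqref{mills} yield
\[
\Prb\big(X_P>m_P(r)+y/\theta\big)\le e^{C'h-y}\,\Pb(r)\qquad(y\ge0).
\]
Take $y=C'h$.
\end{proof}

The second lemma deals with thresholds that are small compared with the largest element.

\begin{lemma}\label{spike}
If $0\le a\le1/4$, then $\Prb(X_P\ge a\max_i x_i)\ge p(1-4p/3)(1-4a)$.
\end{lemma}

\begin{proof}
This is clear if $k=1$ or $P=0$. Otherwise we use \cite[Corollary~8]{IKT}, which states that for $2\le k\le n/2$ and real $t$, the variable $Y=(X_P-t)^+$ satisfies
\begin{equation}\label{ikt}
\frac{k(n-k-1)}{n(n-1)}\,\Exp Y^2\le(\Exp Y)^2+\frac{kt}{n-1}\,\Exp Y .
\end{equation}
Let $x_1$ be the largest element and $t=ax_1$. Then
\[
\Exp Y\ge\Exp(X_P-t;\,1\in\mathbb I)=p\Big(\frac{n-k}{n-1}x_1-t\Big)\ge px_1\Big(\frac12-a\Big).
\]
As $k/(n-1)\le4p/3$, we obtain
\[
\Prb(Y>0)\ge\frac{(\Exp Y)^2}{\Exp Y^2}\ge p\Big(1-\frac{4p}3\Big)\frac{1/2-a}{1/2+a}\ge p\Big(1-\frac{4p}3\Big)(1-4a).\qedhere
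\]
\end{proof}

The third lemma is the main step.

\begin{lemma}\label{core}
There are absolute constants $k_0$, $r_0\ge8$ and $C$ such that the following holds. Let $k\ge k_0$, $r\ge r_0$ and $0\ne Q\prec P$, and suppose that $\max_i x_i\le r\,m_Q(r)$. Then
\[
\Prb\big(X_P\ge m_Q(r)-C\,d(Q)\big)\ge\Pb(r).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
Put
\[
r_1=\max\{r_0,\Pb^{-1}(p)\},\qquad \gamma(p)=\min\big\{\Pb(r_0),\ p(1-4p/3)(1-4/r_1)\big\}.
\]
This function has the stated properties, and $\gamma(p)\le\Pb(r_1)$. Let $C',C''$ be the constants of Lemmata~\ref{upper} and~\ref{core}, and let $C=C'+C''+k_0$. We may assume that $q=\Prb(X_Q\ge t+C\,d(Q))$ is positive.

If $t\le\max_i x_i/r_1$, then Lemma~\ref{spike} gives $\Prb(X_P\ge t)\ge\gamma(p)$. This covers the cases $Q=0$ and $k<k_0$, since there $q>0$ forces $t\le0$.

Otherwise take any $r$ with $\Pb(r)<\min\{\gamma(p),q\}$, so that $r>r_1$. Lemma~\ref{upper} forces $t+C\,d(Q)\le m_Q(r)+C'd(Q)$. Hence $t\le m_Q(r)-C''d(Q)$, and $\max_i x_i<r_1t\le r\,m_Q(r)$. Lemma~\ref{core} now gives $\Prb(X_P\ge t)\ge\Pb(r)$. Let $\Pb(r)$ increase to $\min\{\gamma(p),q\}$.
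\end{proof}

It remains to prove Lemma~\ref{core}. Fix $P$, $Q=(y_1,\ldots,y_n)$ and $r$ as in its statement. The proof involves an absolute constant $A\ge1$, which is chosen in Lemma~\ref{fine}. No other constant in the estimates below depends on $A$. We take $r_0$ and $k_0$ sufficiently large without further comment.

\paragraph{Choice of the tilt.}
For $\theta\ge0$ and $\lambda\in\mathbb R$ put
\[
h=\theta\,d(Q),\qquad \tau=\theta\,m_Q(r),\qquad K=10(h+\log r),
\]
and let $w_i$ be the point of $[-K,K]$ nearest to $\theta x_i+\lambda$. The interval $[\lambda-h,\lambda+h]$ contains all the numbers $\theta y_i+\lambda$. Let $\widetilde\psi\le\psi$ be the convex function that agrees with $\psi$ on this interval and continues along the tangent lines outside it. Write $\Lambda(s)=\sum_i\varphi(\theta y_i+s)$, and define
\[
\Gamma=\sum_i(\psi-\widetilde\psi)(w_i),\qquad G=\frac{r^2}2+\Lambda(\lambda)-\tau,\qquad \Delta=\Gamma+G,\qquad M=Ah+\frac\Delta4 .
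\]
Here $\Gamma\ge0$, and $G\ge0$ by~\eqref{fenchel}. The quantity $\Delta$ is the slack at our disposal, and $M$ is the error that we shall allow.

Call $(\theta,\lambda)$ \emph{admissible} if $w$ is a tilt. The set of admissible pairs is closed. For each $\theta$, the admissible $\lambda$ form a non-empty interval on which $|\lambda|\le\theta\max_i|x_i|$. Hence the set of admissible pairs is connected. On it, the continuous function $\rho^2/2+M$ equals $r^2/8$ when $\theta=0$, and tends to infinity with $\theta$. We may therefore fix an admissible pair with $\theta>0$ and
\begin{equation}\label{choice}
\rho^2/2+M=r^2/2 .
\end{equation}
Since $P$ is not constant, $w\ne0$.

Let $J_\pm=\{i:w_i=\pm K\}$. We distinguish the \emph{dense case} $p\ge e^{-K/2}$ from the \emph{sparse case} $p<e^{-K/2}$. A sample is \emph{good} if it avoids $J_-$ and, in the dense case, contains $J_+$.

\begin{lemma}\label{good}
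Every good sample with $W\ge-M$ satisfies $X_P\ge m_Q(r)-2A\,d(Q)$.
\end{lemma}

\begin{proof}
Let $\Omega=\sum_{i\in J_+}(\theta x_i+\lambda-K)$. The function $\widetilde\psi$ is convex and increasing, with slope at most $z(\lambda+h)$. Since $Q\prec P$,
\[
\sum_i\psi(\theta y_i+\lambda)=\sum_i\widetilde\psi(\theta y_i+\lambda)\le\sum_i\widetilde\psi(\theta x_i+\lambda)\le\sum_i\psi(w_i)-\Gamma+z(\lambda+h)\Omega .
\]
The left side equals $\Lambda(\lambda)+\lambda k$, and $\sum_i\psi(w_i)=\sum_i w_iz_i-\rho^2/2$. So~\eqref{choice} gives
\begin{equation}\label{account}
\tau+\lambda k+\Delta\le\sum_i w_iz_i+M+z(\lambda+h)\Omega .
\end{equation}
A good sample has $\theta X_P+\lambda k\ge W+\sum_i w_iz_i$, and in the dense case $\Omega$ may be added on the right. As $z\le1$, in the dense case we get $\theta X_P\ge\tau+\Delta-2M\ge\tau-2Ah$, as required. In the sparse case the same conclusion follows once we prove
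\begin{equation}\label{loss}
z(\lambda+h)\,\Omega\le\Delta/2 .
\end{equation}

So assume $p<e^{-K/2}$, and recall that $e^{K/2}=e^{5h}r^5$. For $s\ge0$ we have
\[
\tfrac12\min\{1,pe^s\}\le z(s)\le pe^s .
\]
Hence $z(s)\ge pe^{K/2}/2$ for $s\ge K/2$, and $ps\le2z(s)$ for all $s\le K$. The first fact gives $\kappa(K)\ge z(K)-z(1)\ge pe^{K/2}/4$. Since $\rho\le r$, it follows that
\begin{equation}\label{J1}
p|J_+|\le2r^2e^{-K/2}.
\end{equation}
The second fact gives $\sum_i w_i\le2n$. By hypothesis $\theta x_i\le r\tau$, and clearly $\tau\le kh$. Therefore
\[
\lambda=\frac1n\sum_i(\theta x_i+\lambda)\le2+\frac\Omega n\le2+\frac{p|J_+|}k(rkh+\lambda^+)\le2+\frac2{r^2}+\frac{2\lambda^+}{r^3}.
\]
So $\lambda\le3$. This implies $\Omega\le r\tau|J_+|$ and $z(\lambda+h)\le pe^{h+3}$. It also implies
\[
(\psi-\widetilde\psi)(K)\ge\int_{K/2}^K\big(z(s)-z(\lambda+h)\big)\,ds\ge pe^{K/2},
\]
and hence
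\begin{equation}\label{J2}
p|J_+|\le\Gamma e^{-K/2}.
\end{equation}

Next we bound $\tau$. Let $\lambda_*$ minimize $\Lambda$. Then $(\theta y_i+\lambda_*)_i$ is a tilt, so its coordinates lie in $[-h,h]$. Put $T=2e^h$. For $|s|\le h$, \eqref{five} gives $\varphi(s/T)\le e^h\varphi(s)/T^2$. Applying~\eqref{fenchel} to $(\theta/T,\lambda_*/T)$ and multiplying by $T$, we get
\[
\tau\le r^2e^h+\Lambda(\lambda_*)/2\le r^2e^h+(G+\tau)/2 .
\]
Thus $\tau\le2r^2e^h+G$. Using~\eqref{J2} for the first term and~\eqref{J1} for the second, we conclude that
\[
z(\lambda+h)\Omega\le e^{h+3}r\cdot p|J_+|\cdot(2r^2e^h+G)\le2e^3r^3e^{2h-K/2}(\Gamma+G)\le\Delta/2 .
\]
This proves~\eqref{loss}.
\end{proof}

By~\eqref{choice}, we have $\Pb(r)=e^{-\rho^2/2}e^{-M}R(r)$. In view of Lemma~\ref{good} and~\eqref{change}, Lemma~\ref{core} will follow from
\begin{equation}\label{goal}
\frac{\nu_w}{\nu_0}\,\Exp_w\big(e^{-W};\ W\ge-M,\ \text{good}\big)\ \ge\ e^{-M}R(r).
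\end{equation}

Let $\eta$ be the $\Prb_w$-probability that the sample is not good. We have $z(-K)\le2pe^{-K}$ and $\kappa(-K)\ge\kappa(-1)\ge cp$. In the dense case we also have $1-z(K)\le e^{-K/2}$, and therefore $\kappa(K)=\kl(z(K))\ge c$, because $p\le1/2$. So Lemma~\ref{clt}(ii) gives
\begin{equation}\label{eta}
\eta\le Cr^{-5}\sum_{i\in J_+\cup J_-}\kappa(w_i)\le Cr^{-3}.
\end{equation}
We prove~\eqref{goal} separately for large and for small $M$.

\begin{lemma}\label{crude}
There is an absolute constant $C_0$ such that~\eqref{goal} holds if $M\ge C_0K$.
\end{lemma}

\begin{proof}
For $|s|\le K$, restrict the integral defining $\kappa(s)$ to the subinterval of length $|s|/K$ adjacent to $s$. This gives $\kappa(s)\ge s^2v(s)/(2eK)$. Hence $u^2\le\sum_i v_iw_i^2\le eKr^2$. Also $\ell\le2K$.

Let $C'$ be a large constant. If $u\ge C'K$, then Lemma~\ref{clt}(iii) gives $\Prb_w(|W|\le C'K)\ge K/u\ge c/r$. If $u<C'K$, then Lemma~\ref{clt}(ii) gives $\Prb_w(|W|\le C''K)\ge1/2$ for some $C''\ge C'$. In either case, by~\eqref{eta},
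\[
\Prb_w(|W|\le C''K,\ \text{good})\ge c/r\ge e^{-K}.
\]
Since $V\le e^KV_0$, Lemma~\ref{clt}(i) gives $\nu_w/\nu_0\ge ce^{-K/2}\ge e^{-K}$. As $R(r)\le1$, we may take $C_0=C''+2$.
\end{proof}

\begin{lemma}\label{fine}
If $A$ is a sufficiently large absolute constant, then~\eqref{goal} also holds if $M<C_0K$.
\end{lemma}

\begin{proof}
Take $A\ge1010\,C_0$. Then $M<C_0K$ implies
\begin{equation}\label{small}
h\le\tfrac1{100}\log r,\qquad K\le11\log r,\qquad \Delta\le C\log r,\qquad r^2/2\le\rho^2\le r^2 .
\end{equation}

\emph{Step 1: the size of $\lambda$.} Let $\delta=(|\lambda|-h)^+$ and $H=|\lambda|+h$. By~\eqref{fenchel}, $G\ge\Lambda(\lambda)-\Lambda(s)$ for every $s$. If $\lambda>h$, then
\[
G\ge\Lambda(\lambda)-\Lambda(h)\ge n\int_h^\lambda\varphi'(s-h)\,ds=n\varphi(\delta).
\]
Similarly, $G\ge n\varphi(-\delta)$ if $\lambda<-h$. By~\eqref{five} and the convexity of $\varphi$, we get
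\begin{equation}\label{delta}
k\min\{\delta,\delta^2\}\le C\Delta .
\end{equation}
Since $k$ and $r$ are large, \eqref{small} now gives $\delta\le\frac1{100}\log r$. Thus
\[
0<H\le2h+\delta,\qquad e^H\le r^{0.03},\qquad 2H<K .
\]

\emph{Step 2: the large coordinates.} Let
\[
J=\{i:|w_i|>2H\}\supseteq J_+\cup J_-,\qquad \beta=\sum_{i\in J}w_i^2v^*(w_i).
\]
Suppose that $2H<s\le K$. The interval $[H,s]$ contains a point at which $v\ge e^{-H}v^*(s)$. So it contains a subinterval of length $s/K\le\min\{1,s/2\}$ on which $v\ge e^{-H-1}v^*(s)$. Therefore
\[
(\psi-\widetilde\psi)(s)\ge\int_H^s(s-y)v(y)\,dy\ge\frac{s^2v^*(s)}{2e^{H+1}K^2}.
\]
The same argument applies when $-K\le s<-2H$. Hence
\begin{equation}\label{beta}
\beta\le2e^{H+1}K^2\Gamma\le r^{1/2}\Delta\le r .
\end{equation}

\emph{Step 3: the parameters of the tilt.} Put $\omega=H+\Delta/r$, so that $\omega\le\log r$. We have $\sum_{i\notin J}2\kappa(w_i)\ge\rho^2-\beta\ge r^2/3$. By~\eqref{five}, it follows that
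\begin{equation}\label{Vlow}
r^2/3\le4H^2e^{2H}\min\{V,V_0\}.
\end{equation}
In particular, $\min\{V,V_0\}\ge r/H^2$, and so
\[
\sum_{i\in J}|w_i|v^*(w_i)\le\frac\beta{2H}\le H\min\{V,V_0\}.
\]
This gives $|\bar w|\le3H$. Since $v(s)\le v(0)+|s|v^*(s)$, it also gives $V\le(e^{2H}+H)V_0\le e^{3H}V_0$. Both $V^{-1/2}$ and $V_0^{-1/2}$ are at most $H$, so Lemma~\ref{clt}(i) yields
\begin{equation}\label{ratio}
\nu_w/\nu_0\ge e^{-CH}.
\end{equation}
Next, $u^2\le\sum_i v_iw_i^2\le e^{2H}r^2+\beta\le e^{2\omega}r^2$. Hence $u\le r^2$ and
\begin{equation}\label{Rlow}
R(u)\ge e^{-\omega}R(r).
\end{equation}

For a lower bound on $u$, note that $|w_i-\bar w|\le\frac52|w_i|$ for $i\in J$, and that all the terms $w_i(z_i-p)$ are non-negative. Applying Cauchy--Schwarz and~\eqref{chi} to the indices outside $J$, we get
\[
e^{-2H}r^2/3\le\sum_i w_i(z_i-p)=\sum_i(w_i-\bar w)(z_i-p)\le u\,e^{2H}r+3\beta .
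\]
As $e^H\le r^{0.03}$ and $\beta\le r$, this implies $u\ge r^{0.8}$. Outside $J$ we have $|w_i-\bar w|\le5H$. So~\eqref{beta} and~\eqref{eta} give
\begin{equation}\label{ell}
\ell\le5H+\frac{13K\beta}{u^2}\le5\omega,\qquad u\eta\le Cr^{-3}\beta\le\omega .
\end{equation}

\emph{Step 4: conclusion.} We claim that
\begin{equation}\label{lap}
\Exp_w(e^{-W};\ W\ge0,\ \text{good})\ge e^{-C\omega}R(u).
\end{equation}
By~\eqref{mills}, \eqref{ell} and $R(u)\ge c/u$, the left side is at least
\[
R(u)-C\ell/u-\eta\ge(1-C\omega)R(u).
\]
This proves~\eqref{lap} when $\omega$ is at most a small constant $c_1$. Suppose that $\omega>c_1$, and let $C'$ be a large constant. Since $C'\omega\le u$, Lemma~\ref{clt}(iii) and~\eqref{ell} give $\Prb_w(0\le W\le C'\omega)\ge2\omega/u$. The left side of~\eqref{lap} is then at least
\[
e^{-C'\omega}\omega/u\ge c_1e^{-C'\omega}R(u)\ge e^{-C\omega}R(u),
\]
which proves the claim.

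By~\eqref{ratio}, \eqref{Rlow} and~\eqref{lap}, the left side of~\eqref{goal} is at least $e^{-C_1\omega}R(r)$, where $C_1$ does not depend on $A$. It remains to check that $C_1\omega\le M$.

If $\delta\le h$, then $H\le3h$. If $\delta>h$, then $H\le3\delta$. In the latter case $\delta<1$ is impossible, because~\eqref{Vlow} and~\eqref{delta} would give $r^2\le Ck\delta^2\le C\Delta$, contrary to~\eqref{small}. So $\delta\ge1$, and~\eqref{delta} gives $H\le C\Delta/k$. In both cases
\[
\omega\le3h+\Big(\frac Ck+\frac1r\Big)\Delta .
\]
With $A\ge3C_1$ and $k_0,r_0$ large, we obtain $C_1\omega\le Ah+\Delta/4=M$.
\end{proof}

This proves Lemma~\ref{core}, with $C=2A$, and hence Theorem~\ref{main}.

\section{Proof of Theorem~\ref{quantile}}\label{sec:quantile}

The statement for $(P,-r)$ follows from the one for $(-P,r)$ by taking complements. So assume $r\ge0$ and $P\ne0$. Write $D=d(P)$ and $\sigma^2=p(1-p)\sum_i x_i^2$. Then $\Exp X_P^2=\frac n{n-1}\sigma^2\le2\sigma^2$.

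Suppose first that $r\le r_0$. H\"oglund's theorem~\cite{Hoglund} gives
\begin{equation}\label{hoglund}
\sup_y\big|\Prb(X_P>y\sigma)-\Pb(y)\big|\le\frac{C\sum_i|x_i|^3}{\sqrt{p(1-p)}\,(\sum_i x_i^2)^{3/2}}\le\frac{CD}\sigma .
\end{equation}
The normal density is bounded below on $[-1,r_0+1]$. Hence there is a constant $C'\ge2r_0$ such that, whenever $\sigma\ge C'D$,
\[
\Prb(X_P>\sigma r+C'D)\le\Pb(r)\le\Prb(X_P\ge\sigma r-C'D).
\]
In this situation it is enough to show that $|m_P(r)-\sigma r|\le r^2D$. This is clear for $r=0$. For $r>0$ put $\theta=r/\sigma$ and $h=\theta D\le1/2$. By~\eqref{fenchel} with $\lambda=0$ and by~\eqref{five},
\[
m_P(r)\le\sigma r(1+e^h)/2\le\sigma r(1+h)=\sigma r+r^2D .
\]
For the other direction take $\zeta_i=p+(1-h)\theta p(1-p)x_i$. Between $p$ and $\zeta_i$ we have $\zeta(1-\zeta)\ge(1-h)p(1-p)$. Since $\kl''(\zeta)=1/(\zeta(1-\zeta))$, it follows that $\sum_i\kl(\zeta_i)\le(1-h)r^2/2$. Therefore $m_P(r)\ge\sum_i x_i\zeta_i=\sigma r-r^2D$.

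If $r\le r_0$ and $\sigma<C'D$, then~\eqref{fenchel} with $\theta=1/D$ and $\lambda=0$ gives $0\le m_P(r)\le CD$. Chebyshev's inequality gives $\Prb(|X_P|>CD)\le\Pb(r_0)$ for a suitable $C$. Both required inequalities follow, because $\Pb(r_0)\le\Pb(r)\le1/2$.

Now suppose that $r>r_0$. The upper bound is Lemma~\ref{upper}. The lower bound is trivial if $k<k_0$, since $|X_P|\le kD$ and $m_P(r)\le kD$. If $\max_i x_i>r\,m_P(r)$, then $m_P(r)\le D$, and the lower bound follows from the case $r=0$. Otherwise it is Lemma~\ref{core} with $Q=P$. \qed

\section{Proof of Theorem~\ref{deviation}}\label{sec:deviation}

By scaling, assume $\alpha=1$ and write $P_i=P_{i,1}$. Choose $i$ with $P_i\prec P$. The range of $P_i$ is large when $i$ is close to $1$ or to $n$, so in those cases we average further. Put $b=\varepsilon/3200$ and $j=\lceil bn\rceil$. We take $k$ large in terms of $\varepsilon$; in particular, $j\le2bn$.

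If $j\le i\le n-j$, let $Q=P_i$, and call this the \emph{balanced case}. If $i<j$, averaging the first $j$ coordinates of $P_i$ produces $Q=\frac{n-j}{n-i}P_j$. If $i>n-j$, averaging the last $j$ coordinates produces $Q=\frac{n-j}iP_{n-j}$. In every case
\[
Q=aP_l\prec P,\qquad 1-2b\le a\le1,\qquad j\le l\le n-j,\qquad d(Q)\le\frac2{bn}.
\]
Let $C$ be the sum of the constants in Theorems~\ref{main} and~\ref{quantile}, and let $s=t+2C/(bn)$. For large $k$ we have $s\le ap$. It suffices to prove~\eqref{dev1} and~\eqref{dev2} with $s$ in place of $t'$.

The vector with coordinates $\zeta_m=p+\frac sa\big(\mathbf 1_{\{m\le l\}}-\frac ln\big)$ lies in $[0,1]^n$. Its coordinates add up to $k$, and its inner product with $Q$ is $s$. Moreover,
\[
\sum_m\kl(\zeta_m)\le\sum_m\frac{(\zeta_m-p)^2}{p(1-p)}\le\frac{2s^2l(n-l)}{a^2k}=\frac{r^2}2,\qquad\text{where }\ r=\frac{2s\sqrt{l(n-l)}}{a\sqrt k}.
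\]
Hence $m_Q(r)\ge s\ge t+C\,d(Q)$, and Theorems~\ref{main} and~\ref{quantile} give
\begin{equation}\label{final}
\Prb(X_P\ge t)\ge\min\{\gamma(p),\Pb(r)\}.
\end{equation}
Put $r_*=sn/\sqrt k$. In the balanced case $r\le r_*$. In the other cases $r\le4\sqrt{2b}\,r_*\le r_*/10$. This proves~\eqref{dev2}.

In the balanced case, \eqref{dev1} is immediate from Theorem~\ref{main}. Consider the other cases. If $r<1$, then $\Pb(r)\ge\Pb(r_0)\ge\gamma(p)$, and~\eqref{final} suffices. If $r\ge1$, apply Theorem~\ref{hoeffding} to $P_{\lfloor n/2\rfloor}$, whose range is at most $5/n$. We get
\[
\Prb(X_{P_{\lfloor n/2\rfloor}}\ge s)\le e^{-2r_*^2/25}\le e^{-8r^2}\le\Pb(r).
\]
So~\eqref{final} again implies~\eqref{dev1}. \qed

\section{Concluding remarks}\label{sec:remarks}

A shift of order $d(Q)$ is necessary in Theorem~\ref{main}. Since subtracting a common mean does not affect the comparison, we describe an example before centering. Fix $k\ge2$, and let $Q$ consist of $2k$ ones and $n-2k$ zeros. Obtain $P\succ Q$ by changing one of the ones to $3/2$ and the others to $1-1/(4k-2)$. A sample from $P$ has sum at least $k-1/5$ exactly when it contains $3/2$ and no zero. Thus
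\[
\Prb(X_P\ge k-1/5)=\tfrac12\,\Prb(X_Q\ge k),
\]
and both sides are $o(p)$ as $n\to\infty$. So the constant in Theorem~\ref{main} must exceed $1/5$.

For $r\ge0$ the function $P\mapsto m_P(r)$ is symmetric and convex, hence Schur convex. Theorem~\ref{quantile} therefore gives a companion to Theorem~\ref{main}: if $Q\prec P$, then
\[
\Prb(X_P\ge t)\ge\min\big\{1/2,\ \Prb(X_Q\ge t+C\,d(P))\big\}.
\]
This version is suited to upper bounds, where $P$ is a known extreme population. It does not give Theorem~\ref{deviation}, where $d(P)$ can be of order $n\,d(Q)$.

We have not tried to optimize the constants, and those produced by the proofs are very large. We do not know their best values, nor whether $C_\varepsilon$ in~\eqref{dev1} can be taken independent of $\varepsilon$.

\appendix
\section{Proof of Lemma~\ref{clt}}\label{app}

We use the Fourier method of Erd\H{o}s and R\'enyi~\cite{ER} and H\"oglund~\cite{Hoglund}, with unequal probabilities. Let $f_j(b)=\Exp e^{\mathrm ib(\xi_j-z_j)}$. The identity $|f_j(b)|^2=1-2v_j(1-\cos b)$ and Taylor's formula give
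\begin{equation}\label{cf}
\max\{|f_j(b)|,\,e^{-v_jb^2/2}\}\le e^{-v_j(1-\cos b)},\qquad |f_j(b)-e^{-v_jb^2/2}|\le Cv_j|b|^3 .
\end{equation}
By Fourier inversion, a sum of independent Bernoulli variables with variance $V'$ has all its point masses bounded by $C(1+V')^{-1/2}$. If the mean of such a sum is an integer, then it is a mode~\cite{Darroch}. Together with Chebyshev's inequality, this proves the first assertion of (i).

For (ii), split $[n]$ into two parts, each with $\sum v_j\ge V/2-1/4$. Let $F\ge0$ depend only on the $\xi_j$ in one part. Applying the bound on point masses to the other part, we get
\[
\Exp(F;N=k)\le C(1+V)^{-1/2}\,\Exp F ,
\]
and hence $\Exp_wF\le C\,\Exp F$. Take for $F$ the variables $\xi_i$ and $1-\xi_i$, and the squares of the two parts of $W$.

For (iii), put $a_j=(w_j-\bar w)/u$ and $L=\ell/u$. Then
\[
\sum_jv_ja_j=0,\qquad \sum_jv_ja_j^2=1,\qquad \sum_jv_j|a_j|^3=L .
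\]
H\"older's inequality gives $1\le L^{2/3}V^{1/3}$, that is, $V^{-1/2}\le L$. Let $|s|\le1/(8L)$ and $|y|\le\pi\sqrt V$, and put $b_j=sa_j+y/\sqrt V$. Then
\[
\sum_jv_jb_j^2=s^2+y^2,\qquad \sum_jv_j|b_j|^3\le4\big(L|s|^3+V^{-1/2}|y|^3\big).
\]
We claim that
\begin{equation}\label{decay}
\sum_jv_j(1-\cos b_j)\ge c(s^2+y^2).
\end{equation}
For $|y|\le\sqrt V/2$ this follows from $1-\cos b\ge b^2/2-|b|^3/6$. For larger $|y|$ we have $|s|\le\sqrt V/8\le|y|/4$, and the triangle inequality gives
\[
\Big(\sum_jv_j\sin^2\frac{b_j}2\Big)^{1/2}\ge\sqrt V\,\Big|\sin\frac y{2\sqrt V}\Big|-\frac{|s|}2\ge\Big(\frac1\pi-\frac18\Big)|y| .
\]
This proves~\eqref{decay}.

Now replace the factors $f_j(b_j)$ by $e^{-v_jb_j^2/2}$ one at a time. Each term of the sum in~\eqref{decay} is at most $1/2$, so~\eqref{cf} yields
\[
\Big|\prod_jf_j(b_j)-e^{-(s^2+y^2)/2}\Big|\le C\big(L|s|^3+V^{-1/2}|y|^3\big)e^{-c(s^2+y^2)} .
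\]
Integrating over $|y|\le\pi\sqrt V$ and dividing by $\sqrt{2\pi}$, we obtain
\begin{equation}\label{inversion}
\Big|\nu_w\sqrt{2\pi V}\;\Exp_we^{\mathrm isW/u}-e^{-s^2/2}\Big|\le C\big(L|s|^3+V^{-1/2}\big)e^{-cs^2}.
\end{equation}
For $s=0$ the computation does not involve the $a_j$, so it is valid for $w=0$ as well. It shows that $\nu_w\sqrt{2\pi V}=1+O(V^{-1/2})$. Together with the first assertion of (i), which handles bounded $V$, this proves the second.

In (iii) we may assume that $L$ is smaller than a fixed constant, since otherwise the bound is trivial. Then~\eqref{inversion} gives
\[
\big|\Exp_we^{\mathrm isW/u}-e^{-s^2/2}\big|\le CLe^{-cs^2}\qquad\text{for }|s|\le T=1/(8L).
\]
For every bounded interval $I'$ there are continuous integrable functions $g_-\le\mathbf 1_{I'}\le g_+$ with $\int|g_\pm-\mathbf 1_{I'}|\le C/T$ whose Fourier transforms vanish outside $[-T,T]$. These are the Beurling--Selberg functions; see~\cite{Vaaler}. Their transforms are bounded by $|I'|+C/T$, so Fourier inversion gives
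\[
|\Exp_wg_\pm(W/u)-\Exp g_\pm(Z)|\le CL(1+|I'|).
\]
Also $|\Exp g_\pm(Z)-\Prb(Z\in I')|\le CL$. Taking $I'=I/u$ proves (iii). \qed

\end{document}
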